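# Augmented outcome-weighted learning and the computational cost of smaller multistage trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented outcome-weighted learning (AOL) estimates a dynamic treatment regimen one stage at a time. It was introduced to recover information that backward learning loses when the number of stages $K$ is not small. We ask how much of this information any computationally feasible method can recover. We consider two treatments per stage, a bounded outcome, and lists of at most $2^K$ single-biomarker rules per stage that contain the optimal rules. With unlimited computation, the worst-case sample size grows as $2^{K+o(K)}$. AOL over these lists, with bounded working models fitted on separate subjects, succeeds with $4^{K+o(K)}$ subjects. Under a standard subexponential hardness assumption for learning parity with noise, we prove that no polynomial-time method can lower the base 4, even if it adapts treatment assignment to the accumulating outcomes. There are populations in which, given $(4-\delta)^K$ subjects, such a method asymptotically neither detects a treatment effect nor outperforms coin tossing, although exhaustive search finds the optimal regimen from $(2+\delta)^K$ subjects. An exponential gap persists when each wrong decision removes only a fixed fraction of the benefit. Finally, for equally randomized trials and with no hardness assumption, we give nearly matching bounds on the trade-off between sample size and computation in the statistical query model.

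**Keywords**

adaptive randomization; computational-statistical gap; dynamic treatment regimen; learning parity with noise; outcome-weighted learning; SMARTs

## 1 | INTRODUCTION

The care of a chronic illness involves a series of decisions, and a dynamic treatment regimen (DTR) supplies a rule for each of them. Such rules can be learned from a sequential multiple assignment randomized trial (SMART).[1] With two equally likely treatments at each of $K$ stages, however, only a fraction $2^{-K}$ of the subjects follow any given regimen. How well a method uses the other subjects therefore matters more with every added stage.

Zhao et al[2] proposed backward outcome-weighted learning (OWL), which solves one weighted classification problem per stage and discards subjects who later depart from the estimated rules. Liu et al[3] pointed to the resulting loss of information when $K$ is not small. Their augmented outcome-weighted learning (AOL) retains those subjects through working regression models. An alternative is to search over all stages at once.[2,4] For a finite class of regimens, this needs a sample size of order $2^K$ times the logarithm of the class size.[5,6] The search is expensive, and broad classes of concave surrogates for it are inconsistent.[7] Sakaguchi[8,9] compared the two approaches. In that comparison, the backward regret bound contains error-propagation factors that the simultaneous bound lacks, while the backward optimization is much cheaper.

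These results leave open whether a better augmentation, surrogate, or trial design could combine the sample size of joint search with the running time of backward learning. Related lower bounds in reinforcement learning are information-theoretic or apply to particular algorithms, such as policy search by dynamic programming.[10–12] Computational lower bounds are known for linear value functions[13] and for exploration with rich observations.[14] They exclude efficient learning in models where polynomially many samples suffice. In our problem every method needs exponentially many subjects, and the question is the base of the exponential.

In this paper, we determine that base for lists of single-biomarker rules containing the optimal ones. There are three contributions. First, if learning parity with noise is subexponentially hard, the base is 4 for polynomial-time methods, against 2 for unrestricted methods. AOL over the lists attains 4 in an equally randomized trial, and the lower bound holds under every adaptive design. Second, under the same assumption, we find the exact polynomial-time base in a family of populations where wrong decisions reduce the benefit multiplicatively. Third, we give an unconditional trade-off between subjects and statistical queries in equally randomized trials. It is nearly attained by searching the last few stages of AOL jointly. Cryptographic gaps between computational and statistical sample sizes go back to Decatur et al.[15] To our knowledge, the base has not previously been determined for DTRs.

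Section 2 introduces the methods and states the worst-case results. Section 3 describes the hard populations, Section 4 gives the trade-off, and Section 5 discusses limitations. All proofs are in the supplementary material that follows.

## 2 | METHODOLOGIES

### 2.1 | Dynamic treatment regimens and candidate rules

At stage $k=1,\dots,K$, we observe tailoring variables $X_k$ and assign a treatment $A_k\in\{-1,1\}$. The history $H_k$ contains everything recorded before $A_k$. The total reward is $Y\in[-1,1]$. A *population* specifies the conditional laws of tailoring variables and rewards given the past. In a *balanced SMART*, the treatments are independent fair coin tosses.

For a DTR $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$, let $V_k^{\mathcal D}(h)$ be the mean of $Y$ for a subject with history $H_k=h$ who follows $\mathcal D$ from stage $k$ onward. The value of $\mathcal D$ is $\mathcal V(\mathcal D)=E\,V_1^{\mathcal D}(H_1)$. At each stage, the analyst has a list $\mathcal F_k$ of at most $p$ rules, where $p\ge2$.

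**Condition 1.** Some $\mathcal D^*\in\mathcal F_1\times\dots\times\mathcal F_K$ satisfies $V_k^{\mathcal D^*}(h)\ge V_k^{\mathcal D}(h)$ for all $k$, $h$ and $\mathcal D$.

The *regret* of $\mathcal D$ is $\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D)$. Our lower bounds use *biomarker lists*, for which $X_k=(X_{k1},\dots,X_{kp})\in\{-1,1\}^p$ and the $j$th rule assigns $A_k=X_{kj}$. The task is then to choose one tailoring variable per stage.

### 2.2 | AOL with a jointly searched final block

Consider $n$ subjects from a balanced SMART, and write $\mathbb P_n$ for their average. Put
$$M_k^j=\prod_{l=k}^j 2I\{A_l=\mathcal D_l(H_l)\},\qquad M_k^{k-1}=1 .$$
The augmented outcome[3,4] is
$$U_k(\mathcal D)=M_k^K\,Y-\sum_{j=k}^K\big(M_k^j-M_k^{j-1}\big)\,m_{kj}(H_j).\tag{1}$$
The working models $m_{kj}$ take values in $[-1,1]$ and need not be correct. They may depend on an independent auxiliary sample and on the rules already selected.

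For $1\le b\le K$, the procedure AOL($b$) has two steps.

*Step 1.* Choose the last $b$ rules to maximize $\mathbb P_nU_{K-b+1}$ over $\mathcal F_{K-b+1}\times\dots\times\mathcal F_K$.

*Step 2.* For $k=K-b,\dots,1$, choose $\widehat{\mathcal D}_k\in\mathcal F_k$ to maximize $\mathbb P_nU_k$, holding the later rules fixed.

This evaluates at most $p^b+(K-b)p$ averages. The choice $b=K$ is exhaustive joint search.

**Remark 1.** The choice $b=1$ is AOL over the lists. To see this, write $s_k=m_{kk}$ and
$$U_k=s_k+2I(A_k=\mathcal D_k)\widetilde R_k,$$
where $\widetilde R_k$ is the augmented outcome for the later stages minus $s_k$. For the hinge loss $\phi$ and $|f|\le1$, the loss of Liu et al is
$$2|\widetilde R_k|\,\phi\{A_k\operatorname{sign}(\widetilde R_k)f\}=2|\widetilde R_k|-2\widetilde R_kA_kf .$$
Thus $\widehat{\mathcal D}_k$ minimizes their empirical loss over the convex hull of $\mathcal F_k$. This constraint takes the place of their kernel penalty.

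### 2.3 | Tractable procedures and noisy parity

A *procedure* is a randomized algorithm that runs a trial and then reports a DTR or a test decision. Each assignment may depend on everything observed so far on any subject. The reported rules need not belong to the lists.

A procedure is *tractable* if its running time, including the time to apply its DTR to a new subject, is polynomial in $2^K$ and $p$. At the exponential sample sizes considered here, this means polynomial in the size of the data. The definition covers polynomial-time implementations of kernel AOL, Q-learning, and nonconvex value search, with any working models.

In learning parity with noise, a secret $\omega$ is uniform on $\mathbb F_2^r$. An algorithm receives independent pairs $(a,y)$ with $a$ uniform on $\mathbb F_2^r$. Under the *parity source*,
$$y=(-1)^{\langle a,\omega\rangle}\eta,$$
where $\eta$ is an independent sign with mean $\alpha$. Under the *null source*, $y$ is an independent fair sign. The algorithm's *advantage* is the absolute difference between its acceptance probabilities under the two sources. Throughout, $\alpha\in(0,1/2]$ is fixed.

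**Condition 2.** Every randomized algorithm running in time $2^{O(\sqrt r)}$ has advantage tending to zero as $r\to\infty$.

Hardness at this level is a standard cryptographic assumption.[16] The best known algorithms take time $2^{O(r/\log r)}$.[17] Some unproved assumption is needed for our purpose, because joint search would be tractable if P were equal to NP.

### 2.4 | Summary of theoretical results

The first theorem is a benchmark. Its case $b=K$ is the familiar importance-sampling bound,[5,6] and its backward steps use the usual error-propagation argument.[2,8]

**Theorem 1.** *There is an absolute constant $C$ such that, in a balanced SMART under Condition 1, AOL($b$) satisfies*
$$E\{\mathcal V(\mathcal D^*)-\mathcal V(\widehat{\mathcal D})\}\le C\sqrt{\frac{2^{2K-b}\,b\log p}{n}} .$$

Call a base $B>1$ *sufficient* for a class of procedures if one of them, using at most $B^K$ subjects, has expected regret tending to zero as $K\to\infty$. The convergence must be uniform over $2\le p\le2^K$ and over populations whose biomarker lists satisfy Condition 1.

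**Theorem 2.**

*(a) For unrestricted procedures, every $B>2$ is sufficient and no $B<2$ is sufficient.*

*(b) For tractable procedures, every $B>4$ is sufficient, by AOL(1) in a balanced SMART. Under Condition 2, no $B<4$ is sufficient.*

Part (a) is classical and is included for comparison. The lower bound in part (b) is the main result. To exponential order, requiring polynomial time squares the number of subjects.

**Remark 2.** In the proof of Theorem 1 for $b=1$, the first stage contributes a term of order $\sqrt{2^KK\log p/n}$. This is the stage at which OWL discards the most subjects, yet its contribution matches the bound for joint search. The dominant term, $\sqrt{4^K\log p/n}$, comes from the last stage, at which nobody is discarded. That stage is fitted before we know which subjects were treated correctly earlier, so they are pooled with all the others. Under Condition 2, no tractable method avoids the resulting exponential cost in the worst case.

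## 3 | POPULATIONS WITH MULTIPLICATIVE BENEFIT

### 3.1 | Population settings

In the second four-stage simulation of Liu et al,[3] the mean outcome is a sum of agreements between assigned and optimal treatments. We consider a product.

Let $X_1,\dots,X_K\in\{-1,1\}^p$ be independent vectors, unaffected by treatment, with no intermediate rewards. We call the biomarkers *orthogonal* if $E(X_{kj}X_{kj'})=0$ for $j\ne j'$. The unknown parameter $J=(j_1,\dots,j_K)$ names the correct biomarker at each stage. Thus $Z_k=A_kX_{kj_k}$ equals $-1$ when decision $k$ is wrong.

Fix $\lambda\in[0,1)$ and put $\theta=(1-\lambda)/2$. In the population $P_J$, the outcome $Y\in\{-1,1\}$ has conditional mean
$$\mu_J=\alpha\,\lambda^{\#\{k:\,Z_k=-1\}}=\alpha\prod_{k=1}^K(1-\theta+\theta Z_k),\tag{2}$$
with $0^0=1$. Each wrong decision multiplies the benefit by $\lambda$. Condition 1 holds with $\mathcal D_k^*=X_{kj_k}$. The optimal value is $\alpha$, whereas coin tossing has value $\alpha(1-\theta)^K\to0$.

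In the *null population* $P_0$, the biomarkers have the same law and $Y$ is an independent fair sign. Define
$$v=(1-\theta)^2+\theta^2=\frac{1+\lambda^2}{2},\qquad w=(1-\theta)^2=\frac{(1+\lambda)^2}{4}.$$

### 3.2 | Results

**Proposition 1.** *Consider a balanced SMART from $P_J$ with orthogonal biomarkers and known $\alpha$ and $\lambda$.*

*(a) Maximum likelihood fails to recover $J$ with probability at most $p^K\exp(-n\alpha^2\theta^2v^{K-1}/4)$.*

*(b) Choosing $\widehat j_k$ to maximize $\mathbb P_n(YA_kX_{kj})$ over $j$, separately for each $k$, fails with probability at most $2Kp\exp(-n\alpha^2\theta^2w^{K-1}/8)$.*

For $p\le2^K$, exhaustive search therefore succeeds at any base above $1/v$, and a tractable method succeeds at any base above $1/w$. The latter base cannot be lowered.

**Theorem 3.** *Assume Condition 2. Fix a dyadic rational $\lambda\in[0,1)$ and $1<B<1/w$. Let $L$ be a sufficiently large fixed integer, and put $p=2^{\lfloor K/L\rfloor}$. For all large $K$, there are a law of orthogonal biomarkers and a prior on $J$ with the following property. For every tractable procedure using at most $B^K$ subjects, under any adaptive design, as $K\to\infty$:*

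*(a) the expected value of its DTR, averaged over the prior, tends to zero;*

*(b) if it tests the null population, its average power minus its type I error tends to zero.*

The procedure may know the biomarker law, the prior, $\alpha$ and $\lambda$. A correctly specified outcome model therefore does not remove the difficulty. Nor is the difficulty due to ties, since for $\lambda>0$ one treatment is strictly better at every history. Table 1 gives the two bases.

**TABLE 1.** Bases of the sample size in model (2), for $p\le 2^K$

| Benefit retained after an error, $\lambda$ | Attained by exhaustive search, $1/v$ | Threshold for tractable procedures under Condition 2, $1/w$ |
|---|---|---|
| 0 | 2 | 4 |
| 1/4 | 32/17 | 64/25 |
| 1/2 | 8/5 | 16/9 |

The proof expands (2) as an average of the parities $\prod_{k\in S}Z_k$ over random sets $S$ of stages. Fourier reductions involving noisy parities are familiar in learning theory.[18] The obstacle here is that we must generate exponentially many related parities from a single parity problem. We overcome it by taking $j_1,\dots,j_K$ to be values of a random polynomial, as in Shamir's secret sharing.[19] Every sufficiently large set of stages then encodes the same secret. The small sets contribute so little to (2) that no design can detect their omission from $B^K$ subjects.

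**Remark 3.** Suppose that Condition 2 holds for time $2^{r^c}$ for every $c<1$. The same proof then covers running time $\exp(K^{2-\epsilon})$ for every fixed $\epsilon>0$. Exhaustive search takes time $\exp\{O(K^2)\}$.

## 4 | TRADING SUBJECTS FOR COMPUTATION

Theorem 1 suggests that multiplying the work by $p$ roughly halves the required sample size. We examine this in the statistical query model,[20,21] which describes methods that use the data through averages.

A *query* is a square-integrable function $g$ of one subject's record in a balanced SMART. A *valid answer at sample size $n$* is any number within $\sqrt{\operatorname{Var}(g)/n}$ of $Eg$. Queries may be chosen adaptively, and computation between them is unrestricted.

**Theorem 4.** *Let $1\le b\le K$.*

*(a) Under Condition 1, AOL($b$) with zero working models uses at most $p^b+(K-b)p$ queries. For any valid answers, its regret is at most $7\sqrt{2^{2K-b}/n}$.*

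*(b) In model (2), let $\lambda=0$, let all biomarkers be independent fair signs, and suppose that $p\ge4K$ and $n\le2^{2K-b}/(4\alpha^2)$. For every randomized algorithm making at most $q$ queries, there are a parameter $J$ and valid answers such that*
$$E\,\mathcal V(\widehat{\mathcal D})\le\alpha\left\{8q\,(K/p)^{b+1}+(3/4)^K\right\}.$$

For these populations, take $n=2^{2K-b}/\alpha^2$ with $3\le b\le K-8$. Apply part (b) at $b-2$ and part (a) at $b+8$. The number of queries needed to guarantee expected value $\alpha/2$ then lies between
$$(p/K)^{b-1}/20\qquad\text{and}\qquad p^{b+8}+Kp .$$
It is therefore $p^{b(1+o(1))}$ when $b\to\infty$ and $\log K=o(\log p)$.

Part (b) uses the average-correlation method of Feldman et al.[21] Their planted biclique distributions have a similar correlation structure to ours.

## 5 | DISCUSSION

For lists of biomarker rules, and under Condition 2, AOL in a balanced SMART has the smallest worst-case exponential sample size available to any tractable procedure. The data contain enough information at about the square root of that size. Neither a different augmentation nor a response-adaptive design makes this information accessible in polynomial time.

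This does not conflict with the gains reported by Liu et al.[3] Theorem 1 also holds with zero working models, so augmentation leaves the worst-case base unchanged, but it may still reduce variance substantially in a given trial. Theorems 2 and 3 are asymptotic in $K$ and do not determine the constants relevant to two or four stages. Our lower bound covers tractable kernel methods, whereas our upper bound concerns finite lists and separately fitted working models.

Two questions remain. The biomarkers in Theorem 3 are orthogonal but strongly dependent, and we have handled independent biomarkers only for statistical queries. It is also unknown whether the full trade-off of Theorem 4 holds for all algorithms under a standard hardness assumption.

## SUPPLEMENTARY MATERIAL

### A.1 | Proof of Theorem 1

Condition on the auxiliary sample. In (1), $M_k^K$ is the likelihood ratio for following $\mathcal D$ from stage $k$, and the $j$th augmentation term has conditional mean zero given $H_j$. Hence
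$$E\{U_k(\mathcal D)\mid H_k\}=V_k^{\mathcal D}(H_k).$$

Put $k_0=K-b+1$ and $i=K-k+1$. For $k\le k_0$, the function $U_k(\mathcal D)$, including its working models, is determined by $(\mathcal D_k,\dots,\mathcal D_K)$. There are at most $p^i$ such functions. Let $\xi_k$ be the largest value of $|\mathbb P_nU_k-EU_k|$ among them.

*Error propagation.* Holding $\widehat{\mathcal D}$ fixed, define
$$\rho_k=E\{V_k^{\mathcal D^*}(H_k)-V_k^{\widehat{\mathcal D}}(H_k)\}$$
for a new subject from the balanced SMART. The regret is $\rho_1$, and Step 1 gives $\rho_{k_0}\le2\xi_{k_0}$.

For $k<k_0$, compare $\widehat{\mathcal D}_k$ with the candidate $\mathcal D_k^*$, using the same estimated continuation. Step 2 gives
$$\rho_k\le2\xi_k+E\Big[2I(A_k=\mathcal D_k^*)\big(V_{k+1}^{\mathcal D^*}-V_{k+1}^{\widehat{\mathcal D}}\big)(H_{k+1})\Big]\le2\xi_k+2\rho_{k+1}.$$
The second inequality uses Condition 1, which makes the difference nonnegative. Therefore
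$$\rho_1\le\sum_{k=1}^{k_0}2^k\xi_k.\tag{A1}$$

*Stochastic error.* Since $|M_k^j-M_k^{j-1}|=M_k^{j-1}$, we have $|U_k|\le\sum_{j=k-1}^KM_k^j$. Both $M_k^j$ and $E(M_k^j)^2$ are at most $2^{j-k+1}$. Thus
$$|U_k|\le2^{i+1},\qquad EU_k^2\le\Big(\sum_{l=0}^i2^{l/2}\Big)^2\le12\cdot2^i .$$

We use Bernstein's maximal inequality.[22] If $N$ functions have variance at most $\sigma^2$ and differ from their means by at most $c$, then the expected largest absolute error of their sample means is at most
$$\sqrt{2\sigma^2\log(2N)/n}+c\log(2N)/(3n).$$
With $x_i=2^i\,i\log p/n$, this gives $E\xi_k\le\sqrt{48x_i}+8x_i/3$.

We may assume $n\ge2^{2K-b}b\log p$, since the regret never exceeds 2. As $K2^{-K}\le b2^{-b}$, we then have $x_i\le x_K\le1$, and so $E\xi_k\le10\sqrt{x_i}$. By (A1),
$$E\rho_1\le20\cdot2^K\sqrt{\frac{\log p}{n}}\sum_{i\ge b}2^{-i/2}\sqrt i .$$
The sum is at most $2^{-b/2}\sqrt b\sum_{l\ge0}2^{-l/2}\sqrt{1+l}$, and the last series converges. ∎

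### A.2 | Proof of Proposition 1

Suppose that $J$ and $J'$ agree at $\ell$ stages. Independence across stages and orthogonality give
$$E(\mu_J\mu_{J'})=\alpha^2v^\ell w^{K-\ell}.\tag{A2}$$
For $J'\ne J$, it follows that
$$E(\mu_J-\mu_{J'})^2\ge2\alpha^2v^{K-1}(v-w)=2\alpha^2\theta^2v^{K-1}.$$

Two laws on $\{-1,1\}$ with means $\mu$ and $\mu'$ have Hellinger affinity at most $1-(\mu-\mu')^2/8$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $J'$ has likelihood at least that of $J$ is then at most $\exp(-n\alpha^2\theta^2v^{K-1}/4)$. A union bound proves (a).

For (b), equation (2) gives
$$E(YA_kX_{kj})=\alpha\theta(1-\theta)^{K-1}I(j=j_k).$$
The method succeeds if all $Kp$ sample means have error below $\alpha\theta(1-\theta)^{K-1}/2$. Hoeffding's inequality and a union bound complete the proof. ∎

### A.3 | Proof of Theorem 3

Since $Bw<1$, every sufficiently large integer $L\ge2$ satisfies
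$$Bw\,(eL)^{2/L}<1.\tag{A3}$$
Put $d=\lfloor K/L\rfloor$, $p=2^d$ and $r=d^2$. Take $K$ large enough that $p\ge K$.

*Step 1: the biomarkers and the prior.* Let $\mathbb F$ be the field with $p$ elements. Put $\chi(z)=(-1)^{\operatorname{Tr}(z)}$, where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace. Index the biomarkers by $j\in\mathbb F$ and set
$$X_{kj}=\chi(jW_k),$$
where $W_1,\dots,W_K$ are independent and uniform on $\mathbb F$. The biomarkers are orthogonal, because $E\chi\{(j+j')W_k\}=0$ for $j\ne j'$.

Choose distinct $\zeta_1,\dots,\zeta_K\in\mathbb F$, and let $\gamma_k=(1,\zeta_k,\dots,\zeta_k^{d-1})$. By the Vandermonde determinant, any $d$ of these vectors form a basis of $\mathbb F^d$. Define the prior by drawing $u$ uniformly from $\mathbb F^d$ and setting $j_k=u\cdot\gamma_k$. For every set $S$ of stages,
$$\prod_{k\in S}X_{kj_k}=\chi\Big(u\cdot\sum_{k\in S}W_k\gamma_k\Big).\tag{A4}$$

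Identify $\mathbb F^d$ with $\mathbb F_2^r$ as an $\mathbb F_2$-vector space. The trace form is nondegenerate, so the maps $a\mapsto\operatorname{Tr}(u\cdot a)$ run through the $\mathbb F_2$-linear forms exactly once. A pair from the parity source can therefore be written as $(a,\chi(u\cdot a)\eta)$, with $u$ uniform.

*Step 2: simulating a trial.* Given access to either source, prepare each subject independently as follows. Draw a hidden set $S$ by including each stage independently with probability $\theta$.

- If $|S|<d$, draw $W=(W_1,\dots,W_K)$ uniformly and let the outcome be an independent fair sign.
- If $|S|\ge d$, request a fresh pair $(a,y)$. Let $S_0$ consist of the $d$ smallest elements of $S$. Draw $W_k$ independently and uniformly for $k\notin S_0$, and solve
$$\sum_{k\in S}W_k\gamma_k=a$$
for the remaining coordinates. Once the procedure has assigned all of this subject's treatments, report
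$$Y=y\prod_{k\in S}A_k .$$

In both cases, the biomarkers are computed from $W$ and revealed stage by stage. The simulation does not use $u$, and it takes time polynomial in $K$ and $p$ per subject.

*Step 3: the simulated law.* Fix $S$ with $|S|\ge d$. The map from $(a,(W_k)_{k\notin S_0})$ to $W$ is a bijection, so $W$ is uniform. It is also uniform when $|S|<d$. Consequently $S$, $W$ and the subject's noise variable are mutually independent.

Under the null source, every outcome is an independent fair sign. The simulation is then exactly a trial in $P_0$.

Under the parity source, (A4) gives $Y=\eta\prod_{k\in S}Z_k$ whenever $|S|\ge d$. Condition on $u$, on the vectors $W$ of all subjects, and on the procedure's random bits. Consider the outcomes in the order in which they are revealed. The identity and treatments of the next subject to finish are determined by the earlier outcomes. That subject's $S$ and noise variable are independent of those outcomes. Its outcome therefore has conditional mean
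$$\widetilde\mu_J=\alpha\,E_S\Big[I(|S|\ge d)\prod_{k\in S}Z_k\Big].$$

Expanding (2) gives $\mu_J=\alpha E_S\prod_{k\in S}Z_k$. Hence, for all biomarker values and all treatment sequences,
$$|\widetilde\mu_J-\mu_J|\le\alpha\tau,\qquad \tau=P(|S|<d).\tag{A5}$$
Since $\theta\le1-\theta$ and $d\le K/L$,
$$\tau\le(1-\theta)^K\sum_{l\le K/L}\binom Kl\le w^{K/2}(eL)^{K/L}.\tag{A6}$$

*Step 4: comparison with a real trial.* The Kullback–Leibler divergence of a sign with mean $\widetilde\mu$ from a sign with mean $\mu$ is at most their chi-squared divergence, $(\widetilde\mu-\mu)^2/(1-\mu^2)$. By (A5) and $\alpha\le1/2$, each outcome contributes at most $4\alpha^2\tau^2/3$.

Apply the chain rule with the conditioning of Step 3, and then Pinsker's inequality. For $N$ subjects, the simulated trial and the real trial in $P_J$ differ in total variation by at most $\alpha\tau\sqrt N$. This holds for every design, because (A5) is pointwise in the treatments. For $N\le B^K+1$, equations (A3) and (A6) give
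$$N\tau^2\le2\{Bw(eL)^{2/L}\}^K\longrightarrow0 .$$

*Step 5: conclusion.* Run a tractable test with at most $B^K+1$ subjects on the simulation. Since $p\le2^K$, $B<4$ and $K<L(\sqrt r+1)$, the total time is $2^{O(K)}=2^{O(\sqrt r)}$.

For each residue of $K$ modulo $L$, the dimension $r$ determines $K$, so we obtain an algorithm of the kind in Condition 2. There are finitely many residues, and thus the advantage tends to zero as $K\to\infty$. By Steps 3 and 4,
$$\big|E_JP_J(\text{reject})-P_0(\text{reject})\big|\le\text{advantage}+\alpha\tau\sqrt N\longrightarrow0,$$
where $E_J$ averages over the prior. This proves (b).

For (a), treat one additional subject according to $\widehat{\mathcal D}$, and reject if that subject's outcome is 1. This is a tractable test. It rejects with probability $1/2$ under $P_0$, and with probability $\{1+E\,\mathcal V(\widehat{\mathcal D})\}/2$ under the prior. Hence $E\,\mathcal V(\widehat{\mathcal D})\to0$. ∎

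### A.4 | Proof of Theorem 2

Both sufficiency statements follow from Theorem 1, with $b=K$ and $b=1$, because $\log p\le K$. AOL(1) is tractable with zero working models, or with any that can be fitted and evaluated in polynomial time. The lower bound in (b) follows from Theorem 3(a) with $\lambda=0$, since the average regret tends to $\alpha$.

For the lower bound in (a), we use the classical combination-lock argument. In (2), take $\lambda=0$, $p=2$, $X_k=(1,-1)$ and $J$ uniform. Only one uniformly random treatment sequence has a nonzero mean outcome.

Run the procedure, and then treat one further subject by its DTR. This run can be coupled with a run under $P_0$ so that the two agree until some subject receives the special sequence. Under $P_0$, the treatments are independent of $J$, so this happens with probability at most $(n+1)2^{-K}$. Therefore
$$E\,\mathcal V(\widehat{\mathcal D})\le\alpha(n+1)2^{-K},$$
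which tends to zero when $n\le B^K$ and $B<2$. ∎

### A.5 | Proof of Theorem 4

(a) With zero working models, $EU_k^2\le2^i$, where $i=K-k+1$. The proof of (A1) applies with $\xi_k=\sqrt{2^i/n}$, which bounds the error of each answer at that step. The regret is at most
$$\frac{2^{K+1}}{\sqrt n}\sum_{i\ge b}2^{-i/2}\le7\sqrt{2^{2K-b}/n}.$$

(b) In this proof, $E_J$ denotes expectation under $P_J$ and $E_0$ expectation under $P_0$. The likelihood ratio of one record is $1+Y\mu_J\ge1/2$. For every query $g$, therefore,
$$\operatorname{Var}_J(g)\ge\tfrac12\operatorname{Var}_0(g),\qquad E_Jg-E_0g=E_0\{(g-E_0g)Y\mu_J\}.$$
The *null answer* $E_0g$ is thus valid unless $|E_Jg-E_0g|>\sqrt{\operatorname{Var}_0(g)/(2n)}$.

Let $\mathcal J$ be the set of parameters for which this inequality holds with $E_Jg>E_0g$, and put $\beta=|\mathcal J|/p^K$. Suppose that $\beta>0$, which implies $\operatorname{Var}_0(g)>0$. Average over $\mathcal J$ and apply the Cauchy–Schwarz inequality. By (A2) with $v=1/2$ and $w=1/4$,
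$$\frac1{2n}<E_0\Big(\frac1{|\mathcal J|}\sum_{J\in\mathcal J}\mu_J\Big)^2=\frac{\alpha^24^{-K}}{|\mathcal J|^2}\sum_{J,J'\in\mathcal J}2^{\ell(J,J')},\tag{A7}$$
where $\ell(J,J')$ counts the stages at which $J$ and $J'$ agree.

For a fixed $J$, the fraction of all $J'$ with $\ell(J,J')=l$ is at most $(K/p)^l$. Since $p\ge4K$,
$$\frac1{|\mathcal J|}\sum_{J'\in\mathcal J}2^{\ell(J,J')}\le2^b+\frac1\beta\sum_{l>b}\Big(\frac{2K}p\Big)^l\le2^b+\frac2\beta\Big(\frac{2K}p\Big)^{b+1}.$$
The assumption on $n$ gives $4^K/(2n\alpha^2)\ge2^{b+1}$. Hence (A7) implies $\beta<4(K/p)^{b+1}$. Applying the same argument to $-g$ shows that the null answer is invalid for at most a fraction $8(K/p)^{b+1}$ of the parameters.

Answer each query by its null answer when that is valid, and by its exact mean otherwise. Fix the algorithm's random bits. A run receiving only null answers determines at most $q$ queries and a regimen $\mathcal D^0$, none of which depends on $J$. The actual run agrees with it for all but a fraction $8q(K/p)^{b+1}$ of the parameters. For the exceptional parameters, the value is at most $\alpha$.

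It remains to bound the value of $\mathcal D^0$. Let $A_k^0$ be its treatments, whose joint law with the biomarkers does not depend on $J$. Let $\overline X_k=p^{-1}\sum_jX_{kj}$. Averaged over uniform $J$, its value is
$$\alpha\,E\prod_{k=1}^K\frac{1+A_k^0\overline X_k}{2}\le\alpha\prod_{k=1}^K\frac{1+E|\overline X_k|}{2}\le\alpha\Big(\frac{1+p^{-1/2}}2\Big)^K\le\alpha(3/4)^K .$$
Adding the two contributions and averaging over the random bits proves the bound on average over $J$. It therefore holds for some $J$. ∎

## REFERENCES

1. Murphy SA. An experimental design for the development of adaptive treatment strategies. Stat Med. 2005;24(10):1455–1481.
2. Zhao Y, Zeng D, Laber EB, Kosorok MR. New statistical learning methods for estimating optimal dynamic treatment regimes. J Am Stat Assoc. 2015;110(510):583–598.
3. Liu Y, Wang Y, Kosorok MR, Zhao Y, Zeng D. Augmented outcome-weighted learning for estimating optimal dynamic treatment regimens. Stat Med. 2018;37(26):3776–3788.
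4. Zhang B, Tsiatis AA, Laber EB, Davidian M. Robust estimation of optimal dynamic treatment regimes for sequential treatment decisions. Biometrika. 2013;100(3):681–694.
5. Kearns M, Mansour Y, Ng AY. Approximate planning in large POMDPs via reusable trajectories. In: Advances in Neural Information Processing Systems 12; 1999.
6. Jia Z, Li G, Rakhlin A, Sekhari A, Srebro N. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113; 2023.
7. Laha N, Sonabend-W A, Mukherjee R, Cai T. Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. Ann Stat. 2024;52(2):679–707.
8. Sakaguchi S. Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031; 2021.
9. Sakaguchi S. Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221; 2024.
10. Bagnell JA, Kakade S, Ng AY, Schneider J. Policy search by dynamic programming. In: Advances in Neural Information Processing Systems 16; 2003.
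11. Krishnamurthy A, Li G, Sekhari A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405; 2025.
12. Li G. The sample complexity of policy learning with mu-resets. arXiv:2608.07772; 2026.
13. Kane D, Liu S, Lovett S, Mahajan G. Computational-statistical gap in reinforcement learning. In: Conference on Learning Theory; 2022.
14. Golowich N, Moitra A, Rohatgi D. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. In: IEEE Symposium on Foundations of Computer Science; 2024.
15. Decatur SE, Goldreich O, Ron D. Computational sample complexity. SIAM J Comput. 2000;29(3):854–879.
16. Yu Y, Zhang J. Cryptography with auxiliary input and trapdoor from constant-noise LPN. In: Advances in Cryptology (CRYPTO); 2016.
17. Blum A, Kalai A, Wasserman H. Noise-tolerant learning, the parity problem, and the statistical query model. J ACM. 2003;50(4):506–519.
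18. Feldman V, Gopalan P, Khot S, Ponnuswami AK. On agnostic learning of parities, monomials, and halfspaces. SIAM J Comput. 2009;39(2):606–645.
19. Shamir A. How to share a secret. Commun ACM. 1979;22(11):612–613.
20. Kearns M. Efficient noise-tolerant learning from statistical queries. J ACM. 1998;45(6):983–1006.
21. Feldman V, Grigorescu E, Reyzin L, Vempala SS, Xiao Y. Statistical algorithms and a lower bound for detecting planted cliques. J ACM. 2017;64(2):8.
22. Boucheron S, Lugosi G, Massart P. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford, UK: Oxford University Press; 2013: chap 2.
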